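# The cubic dependence on stability is optimal for learning linear dynamical systems from missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear dynamical system is observed for $T$ steps, and each entry of each state is lost independently with probability $q=1-p$. Suppose the transition matrix $A$ lies in a $d$-dimensional subspace and $\sum_i\|A^i\|_2\le J$. Ruwanpathirana, Tyagi and Wang bound the Frobenius error of bias-corrected least squares by a multiple of $J^3p^{-2}\sqrt{d/T}$, whereas complete data require no power of $J$. We show that the cube is necessary for every estimator, at every fixed $p<1$.

More precisely, we determine the minimax error on the worst subspace for Gaussian noise, large state dimension and long trajectories. It has order $\sqrt{d/T}$ below the threshold $q(J-1)^2=1$ and order $(q/p)J^3\sqrt{d/T}$ above it. The error therefore jumps by a factor of order $J$ at the threshold. Bias-corrected least squares is optimal when $q$ is bounded away from zero, but not as $q\to0$. There a new instrumental-variable estimator attains the rate.

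## 1 Introduction

Let the states $x_t\in\mathbb R^n$ follow the linear dynamical system (LDS)
$$x_{t+1}=Ax_t+\eta_{t+1},\qquad x_0=0,\tag{1.1}$$
where the $\eta_t$ are independent $N(0,I_n)$ vectors and $A$ is unknown. Finite-time guarantees for estimating a stable $A$ are often expressed through
$$J(A)=\sum_{i\ge0}\|A^i\|_2 .$$
With complete data this quantity plays a minor role. In the bound of Jedra and Proutiere (2020) it affects only the required trajectory length, and least squares works even without strict stability (Simchowitz et al., 2018; Zheng and Cheng, 2021). Under general convex constraints, the bound of Tyagi and Efimov (2023) carries one factor $J(A)$.

**Our setting.** Each entry of $x_t$ is now observed with probability $p$ only. Ruwanpathirana, Tyagi and Wang (2026), abbreviated RTW, analyse bias-corrected least squares over a convex set $\mathcal K$ in this model. For a $d$-dimensional subspace, large $T$ and fixed confidence, their Corollary 1 gives
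$$\|\widehat A-A\|_F\lesssim\frac{J^3(A)}{p^2}\sqrt{\frac dT}.\tag{1.2}$$
The cube comes from several worst-case norm bounds and is still present at $p=1$, so it looks like a loss in the analysis. We ask how much of it can be removed.

### 1.1 Our contributions

Write $q=1-p$, and let $J$ be an upper bound on $J(A)$.

1. At every fixed $p<1$, no estimator can lower the exponent $3$ in (1.2); see Theorem 2. Without structural constraints, accuracy $\varepsilon$ takes $T\asymp J^6n^2/(p^2\varepsilon^2)$ steps once a constant fraction of entries is missing (Corollary 1).

2. Theorem 1 gives the joint dependence on $J$ and $p$, which has a sharp threshold. In large dimension, raising $q(J-1)^2$ from $0.99$ to $1.01$ multiplies the minimax error by a factor of order $J$.

3. The estimator of RTW is minimax optimal when $q$ is bounded below, but not as $q\to0$. We construct an estimator that is optimal in the latter regime (Theorem 3 and Proposition 1).

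4. If $\|A\|_2$ is at most a constant $L$ with $qL^2>1$, exactly two of the three powers of $J$ remain (Corollary 2).

### 1.2 Related work

**LDSs with missing observations.** Jalali and Willett (2018) give upper bounds for sparse stable $A$ that grow polynomially with norms of the transfer function. Lower bounds are due to Rao et al. (2017) and Dalle and De Castro (2022). The latter establish the $1/p$ scaling for sparse matrices with $\|A\|_2\le\vartheta<1$. Their lower bound contains the factor $(1-\vartheta)^{3/2}$, so it weakens as stability deteriorates. We know of no earlier lower bound in this model that grows with $J$.

**Regression with missing covariates.** The bias-corrected objective goes back to Loh and Wainwright (2012). The closest lower bound is that of Wang et al. (2019). They perturb the design covariance and the coefficient vector $\beta$ together, and show that the error in one coordinate scales as $\|\beta\|_2/p$ for well-conditioned designs. We also use a joint perturbation. In (1.1), however, the covariance is determined by $A$, so both the perturbation and the ill-conditioning must be produced by the dynamics.

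**Other related works.** The condition $q\|A\|_2^2<1$ is familiar from Kalman filtering with lost observations (Sinopoli et al., 2004), where it concerns state estimation for known unstable systems. Tsiamis and Pappas (2021) obtain hard identification problems from degenerate noise. Our noise is isotropic.

We borrow three ideas. The first is the suppressor variable of classical regression (Horst, 1941). The second is that of trajectories invisible to the sensors (Pasqualetti et al., 2013). The third is to mask corrupted data a second time (Moran et al., 2020; Daras et al., 2023).

## 2 Problem setup and preliminaries

### 2.1 Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|\cdot\|$ for the Euclidean norm, and $\langle U,V\rangle=\operatorname{Tr}(U^\top V)$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless a dependence is stated.

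### 2.2 Problem setup and estimators

The data are $(P_t,y_t)_{t=1}^T$, where $y_t=P_tx_t$. The masks $P_t$ are diagonal with i.i.d. Bernoulli$(p)$ entries, independent of the noise, and $p\in(0,1]$. Put $Q_t=I-P_t$. For a set $\mathcal A$ of matrices, the minimax error is
$$\mathfrak R_T(\mathcal A)=\inf\Big\{\varepsilon:\ \text{some estimator has }\sup_{A\in\mathcal A}\mathbb P_A\big(\|\widehat A-A\|_F>\varepsilon\big)\le\tfrac14\Big\}.$$
Estimators may be randomized and may depend on $p$ and $\mathcal A$. Throughout, $\mathcal K\subset\mathbb R^{n\times n}$ is a subspace of dimension $d$, and
$$\mathcal K_J=\{A\in\mathcal K:J(A)\le J\},\qquad \theta=q(J-1)^2 .$$

**Bias-corrected least squares.** For a window of $S$ consecutive times $t$, by default $1,\dots,T-1$, let
$$\widehat\Gamma_0=\frac1{p^2S}\sum_t\big(y_ty_t^\top-q\operatorname{diag}(y_ty_t^\top)\big),\qquad \widehat\Gamma_1=\frac1{p^2S}\sum_ty_{t+1}y_t^\top .$$
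The estimator $\widehat A_{\rm LS}$ of RTW minimizes $\langle V\widehat\Gamma_0,V\rangle-2\langle\widehat\Gamma_1,V\rangle$ over $V\in\mathcal K$.

**An instrumental-variable estimator.** Suppose $q\le1/4$, and put $S=\lfloor T/3\rfloor-1$. Let $\nu=\min\{J,\,2/(1-\sqrt\theta)\}$ if $\theta<1$, and $\nu=J$ otherwise.

1. *Pilot.* Compute $\widehat A_{\rm LS}$ from the last $S+1$ observations, and let $B$ be a nearest point of the compact set $\mathcal K_J$. Put $\widetilde\Sigma_t=\sum_{i=0}^{t-1}B^i(B^i)^\top$.

2. *Prediction.* If $\nu=J$, set $\mu_t=0$. Otherwise set $\mu_1=0$ and $\mu_{t+1}=B(y_t+Q_t\mu_t)$.

3. *Thinning.* Set $\sigma_{t,i}=-1$ at missing entries. At each observed entry, independently set $\sigma_{t,i}=1$ with probability $q/p$, and $\sigma_{t,i}=0$ otherwise. In all three cases the following is observable:
$$\widetilde x_{t,i}=x_{t,i}+\sigma_{t,i}(x_{t,i}-\mu_{t,i}).$$

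4. *Instrument.* Let $\Omega_t=\{i:\sigma_{t,i}=0\}$. Let $R_t$ be the inverse of the principal submatrix of $\widetilde\Sigma_t$ on $\Omega_t$, padded with zeros. Put $z_t=\widetilde\Sigma_tR_ty_t$.

The estimator $\widehat A_{\rm IV}\in\mathcal K$ solves
$$\sum_{t=1}^S(\widetilde x_{t+1}-\widehat A_{\rm IV}\widetilde x_t)^\top Vz_t=0\qquad\text{for all }V\in\mathcal K.\tag{2.1}$$
Either estimator is set to zero when its defining problem has no unique solution.

### 2.3 Preliminaries

Let $J(A)\le J$. Then $\|A\|_2\le J-1$, and $\Sigma_t=\operatorname{Cov}(x_t)\succeq I$ for $t\ge1$. The block Toeplitz map from the noise to the stacked trajectory $x$ has norm at most $J$, so $\operatorname{Cov}(x)\preceq J^2I$. We repeatedly use the Gaussian inequalities
$$\operatorname{Var}(x^\top Hx)\le2J^4\|H\|_F^2,\qquad \mathbb E[X^2Y^2]\le3\,\mathbb E[X^2]\,\mathbb E[Y^2],\tag{2.2}$$
where $(X,Y)$ is any centered Gaussian pair.

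### 2.4 Main results

**Theorem 1 (Minimax rate).** *Fix $\kappa\in(0,1]$, and let constants depend on $\kappa$. Suppose $J\ge3$, $3\le d\le n^2$ and $T\ge Cn^2J^{18}/p^2$.*

*(a) If $\theta\le1-\kappa$, then every $\mathcal K$ satisfies $\mathfrak R_T(\mathcal K_J)\asymp\sqrt{d/T}$.*

*(b) If $\theta\ge1+\kappa$ and $n\ge n_0:=(C/q)^{12\log J/\log\theta}\big(\sqrt d+\log(J/p)\big)$, then*
$$\sup_{\dim\mathcal K=d}\mathfrak R_T(\mathcal K_J)\asymp\frac{q}{p}\,J^3\sqrt{\frac dT}.$$
*The upper bound holds for every $n$. One subspace attains the lower bound for all these $T$.*

The lower bound comes from a more general statement, valid for every trajectory length.

**Theorem 2 (Lower bound).** *Fix $\kappa\in(0,1]$, and let constants depend on $\kappa$. Let $k\ge1$ be an integer, let $L>1$ satisfy $qL^2\ge1+\kappa$, and put*
$$h=1+\Big\lceil\frac{4k\log L}{\log(qL^2)}\Big\rceil .$$
*Suppose $d\ge3$ and $n\ge(C/q)^h(\sqrt d+\log(L^k/p))$. Then there is a $d$-dimensional subspace $\mathcal K$ such that*
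$$\mathcal A=\Big\{A\in\mathcal K:\ \|A\|_2\le L,\ \ J(A)\le\sum_{i=0}^kL^i+\frac{\kappa L}3\Big\}$$
*satisfies, for all $T\ge1$,*
$$\mathfrak R_T(\mathcal A)\ge c\min\Big\{\frac qp\,L^{2k+1}\sqrt{\frac dT},\ \frac{d^{1/4}}{\sqrt h}\Big\}.$$

**Theorem 3 (Upper bounds).** *Let $A\in\mathcal K_J$.*

*(a) If $T\ge CJ^4\min\{d,n\}^2/p^2$, then with probability at least $0.95$,*
$$\|\widehat A_{\rm LS}-A\|_F\le C\,\frac{(1+\|A\|_2)J^2}{p}\sqrt{\frac dT}.$$

*(b) If $q\le1/4$ and $T\ge Cn^2J^{18}$, then with probability at least $3/4$,*
$$\|\widehat A_{\rm IV}-A\|_F\le C(1+\sqrt q\,\nu J)(1+\sqrt q\,J)\sqrt{\frac dT}.$$

A second estimator is needed because least squares can pay $\sqrt q\,J^3$.

**Proposition 1.** *Let $p\in(0,1)$ and $J\ge C$. There are a line $\mathcal K\subset\mathbb R^{2\times2}$ and $A\in\mathcal K_J$ such that $\sqrt T\,\|\widehat A_{\rm LS}-A\|_F$ converges in law to the absolute value of a centered Gaussian with variance at least $cqJ^6$.*

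**Remark 1.** The hard matrices in Theorem 1(b) satisfy $A^3=0$, so states three steps apart are independent. The difficulty comes from transient amplification rather than slow mixing.

**Remark 2.** For fixed $q$ we have $n_0=O(\sqrt d+\log J)$. For $q=J^{-a}$ with fixed $a\in(0,2)$, the ratio $n_0/\sqrt d$ is polynomial in $J$. For fixed $\theta>1$ it is $J^{O(\log J)}$. We do not claim that $n_0$ or the condition on $T$ in Theorem 1 is optimal, and we do not resolve the window $\theta=1+o(1)$.

## 3 Proofs of main results

### 3.1 Proof sketch of Theorem 2

The full proof is in Appendix B. It has three steps.

1. We build a nilpotent *tower* that hides a block of variables. A change in the block can be extended to a trajectory supported on missing entries. When $qL^2>1$, this trajectory shrinks geometrically backwards in time, so a small change in past noise explains it. The block is in effect seen through noise of variance $(q/p)L^{2k}$.

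2. A small *core* system contains a suppressor block $v$. It enters the equation of another block $w$ with a coefficient of order $L\tau$, yet is independent of $w$. Its only other correlations have size $\tau$.

3. We hide both ends of these correlations in towers. The data then cannot resolve $\tau$ below order $(q/p)L^{2k}/\sqrt T$, and the error in $A$ is $L$ times larger.

### 3.2 Proof sketch of Theorem 3

Part (a) is a variance computation, given in Appendix C. In part (b), thinning makes the imputation errors carry independent symmetric signs given the instrument, so no diagonal bias correction is needed. The instrument is a Gaussian conditional expectation, whose covariance can only decrease when a coordinate is removed. This monotonicity gains the additional factor $\sqrt q$. The details are in Appendix D.

### 3.3 Proof of Theorem 1

(a) Here $q\le1/4$, $\sqrt q\,J\le3/2$ and $\nu\le4/\kappa$. Theorem 3(b) gives the upper bound.

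For the lower bound, let $\varrho=c\sqrt{d/T}\le1/2$. The Frobenius ball of radius $\varrho$ in $\mathcal K$ contains $2^d$ points at mutual distance at least $\varrho/2$, and each has $J(A)\le2$. Even with complete data, the Kullback–Leibler divergence of each from the zero system is $\frac12\sum_t\mathbb E\|Ax_t\|^2\le2T\varrho^2$. Lemma 1 of Appendix A now applies.

(b) If $q>1/4$, use Theorem 3(a). Otherwise use Theorem 3(b), with $\nu=J$ and $qJ^2\ge1$.

For the lower bound, put $L=(J-1)/(1+\kappa/9)$. Since $(1+\kappa/9)^4\le1+\kappa\le\theta$, we have $qL^2\ge\sqrt\theta\ge1+\kappa/3$. Apply Theorem 2 with $k=1$ and $\kappa/3$ in place of $\kappa$. Then $\mathcal A\subset\mathcal K_J$ and
$$h\le2+\frac{8\log J}{\log\theta}\le\frac{12\log J}{\log\theta}.$$
By the assumption on $T$, the first term attains the minimum. ∎

## 4 Corollaries of main results

### 4.1 No structural constraint

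**Corollary 1.** *Fix $q_0\in(0,1)$, and let constants depend on $q_0$. Suppose $q\ge q_0$, $J\ge4/q_0$, $n\ge C\log(J/p)$ and $\varepsilon\le c$. The least $T$ for which $\mathfrak R_T(\{A\in\mathbb R^{n\times n}:J(A)\le J\})\le\varepsilon$ has order*
$$\frac{J^6n^2}{p^2\varepsilon^2},$$
*and $\widehat A_{\rm LS}$ attains this order.*

*Proof.* Sufficiency is Theorem 3(a) with $d=n^2$. For necessity, apply Theorem 2 with $k=\kappa=1$ and $L=J/2$. Then $qL^2\ge2L$, so $h\le5$ and we may take $d\asymp n^2$. Also $1+4L/3\le J$. Hence $\mathfrak R_T\gtrsim\min\{J^3n/(p\sqrt T),1\}$ for every $T$. ∎

### 4.2 Bounded spectral norm

**Corollary 2.** *Fix $L>1$ and $\kappa\in(0,1]$, and let constants depend on both. Suppose $qL^2\ge1+\kappa$, $J\ge3L$, $d\ge3$, $n\ge J^C(\sqrt d+\log(1/p))$ and $T\ge CJ^5d^2/p^2$. Then*
$$\sup_{\dim\mathcal K=d}\mathfrak R_T\big(\{A\in\mathcal K_J:\|A\|_2\le L\}\big)\asymp\frac{J^2}{p}\sqrt{\frac dT}.$$

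*Proof.* The upper bound is Theorem 3(a). In Theorem 2, take the largest $k$ with $\sum_{i=0}^kL^i+L/3\le J$. Then $k\ge1$, $L^k\asymp J$, $q\asymp1$ and $h\lesssim\log J$, and the lower bound follows. ∎

## References

- Dalle, G. and De Castro, Y. (2022). Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.
- Daras, G., Shah, K., Dagan, Y., Gollakota, A., Dimakis, A. and Klivans, A. (2023). Ambient diffusion: learning clean distributions from corrupted data. *NeurIPS*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Horst, P. (1941). *The Prediction of Personal Adjustment*. Social Science Research Council Bulletin 48.
- Jalali, A. and Willett, R. (2018). Missing data in sparse transition matrix estimation for sub-Gaussian vector autoregressive processes. arXiv:1802.09511.
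- Jedra, Y. and Proutiere, A. (2020). Finite-time identification of stable linear systems: optimality of the least-squares estimator. *IEEE CDC*.
- Loh, P.-L. and Wainwright, M. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.
- Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Moran, N., Schmidt, D., Zhong, Y. and Coady, P. (2020). Noisier2Noise: learning to denoise from unpaired noisy data. *CVPR*.
- Pasqualetti, F., Dörfler, F. and Bullo, F. (2013). Attack detection and identification in cyber-physical systems. *IEEE Trans. Automat. Control* 58.
- Rao, M., Javidi, T., Eldar, Y. and Goldsmith, A. (2017). Fundamental estimation limits in autoregressive processes with compressive measurements. *IEEE ISIT*.
- Ruwanpathirana, A. K., Tyagi, H. and Wang, S. G. W. (2026). Learning structured linear dynamical systems from missing observations. arXiv:2610.11869.
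- Simchowitz, M., Mania, H., Tu, S., Jordan, M. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.
- Sinopoli, B., Schenato, L., Franceschetti, M., Poolla, K., Jordan, M. and Sastry, S. (2004). Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control* 49.
- Tsiamis, A. and Pappas, G. (2021). Linear systems can be hard to learn. arXiv:2104.01120.
- Tyagi, H. and Efimov, D. (2023). Learning linear dynamical systems under convex constraints. arXiv:2303.15121.
- Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivariate Anal.* 174; arXiv:1702.02686.
- Zheng, Y. and Cheng, G. (2021). Finite-time analysis of vector autoregressive models under linear restrictions. *Biometrika* 108.

## Appendix A. Technical tools

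The three lemmas in this appendix are standard.

**Lemma 1 (Fano).** *Let $A_1,\dots,A_\ell\in\mathcal A$, with $\ell\ge2$, be at mutual Frobenius distance at least $\varepsilon$. Suppose the data are a fixed function of a larger observation, whose laws satisfy $\mathrm{KL}(\mathbb P_i\|\mathbb Q)\le\frac16\log\ell$ for some $\mathbb Q$. Then $\mathfrak R_T(\mathcal A)\ge\varepsilon/2$.*

*Proof.* Otherwise, rounding an estimator to the nearest $A_i$ gives a test with average success probability at least $3/4$. Under $\mathbb Q$ this average is $1/\ell$. Data processing and convexity give $\mathrm{kl}(3/4,1/\ell)\le\frac16\log\ell$, where $\mathrm{kl}$ is the Bernoulli divergence. But $\mathrm{kl}(3/4,1/2)>0.13>\frac16\log2$. For $\ell\ge3$, $\mathrm{kl}(3/4,1/\ell)\ge\frac34\log\ell-0.57>\frac16\log\ell$. ∎

**Lemma 2.** *For each $r\ge1$ there is a set $\mathcal O$ of $r\times r$ orthogonal matrices, at mutual Frobenius distance at least $\sqrt r$, with $\log|\mathcal O|\ge cr^2$.*

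*Proof.* For $r\le2$ take $\pm I$. Let $r\ge3$. Under Haar measure on $SO(r)$, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-crt^2}$ (Meckes, 2019, Theorem 5.17). The trace is centered and $\sqrt r$-Lipschitz, and $\|O-I\|_F^2=2r-2\operatorname{Tr}O$. So balls of radius $\sqrt r$ have measure at most $e^{-cr^2}$. Take a maximal separated set. ∎

**Lemma 3.** *For $\kappa\in(0,1]$ there is $C_1\ge2$, depending only on $\kappa$, with the following property. Put $q'=q/\sqrt{1+\kappa}$, and let $1\le N'\le m'$ and $N\ge C_1m'/q$. Let $Q$ be an $N\times N$ diagonal matrix with i.i.d. Bernoulli$(q)$ entries. Then some fixed $N'$-dimensional subspace $\mathcal H\subset\mathbb R^N$ satisfies*
$$\mathbb P\big(\|Qb\|^2\ge q'\|b\|^2\text{ for all }b\in\mathcal H\big)\ge1-3e^{-2m'}.$$

*Proof.* Choose $\delta\in(0,1/8]$ with $\big(\frac{1-5\delta}{1+3\delta}\big)^2\ge(1+\kappa)^{-1/2}$, and set $C_1=\delta^{-2}$. By Chernoff's bound, $\operatorname{Tr}Q\ge(1-2\delta)qN$ except with probability $e^{-2m'}$.

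For an $M\times N'$ standard Gaussian matrix with $M\ge N'$, each of the bounds
$$\sigma_{\min}\ge\sqrt M-\sqrt{N'}-t,\qquad \sigma_{\max}\le\sqrt M+\sqrt{N'}+t$$
fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=2\delta\sqrt{qN}$, and let $G$ be an $N\times N'$ standard Gaussian matrix. With probability at least $1-3e^{-2m'}$,
$$\sigma_{\min}(QG)\ge(1-5\delta)\sqrt{qN},\qquad\sigma_{\max}(G)\le(1+3\delta)\sqrt N .$$
On this event the range of $G$ satisfies the required inequality. By Fubini's theorem, some fixed $G$ of full rank works. ∎

## Appendix B. Proof of Theorem 2

Constants in this appendix depend on $\kappa$. With $C_1$ and $q'$ from Lemma 3, put
$$r=\lfloor\sqrt{d-2}\rfloor,\qquad m=r+\lceil3\log(L^k/p)\rceil,\qquad K=\lceil C_1/q\rceil,$$
$$\rho=\frac1{q'L^2},\qquad\pi=\frac p{qL^{2k}}.$$
Since $qL^2\ge1+\kappa$, we have $\rho\le(qL^2)^{-1/2}$. Therefore
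$$\rho\le(1+\kappa)^{-1/2},\qquad\rho^{h-1}\le L^{-2k},\qquad e^{-2m}\le\pi^2/L^2.\tag{B.1}$$

### B.1 Towers

Take nested Euclidean spaces $\mathcal H_0\subset\mathcal H_1\subset\dots\subset\mathcal H_h$, with $\dim\mathcal H_0=r$ and $\dim\mathcal H_j=K^jm$ for $j\ge1$. Let $D_j$ be the orthogonal projection onto $\mathcal H_j\ominus\mathcal H_{j-1}$, and let
$$F_j=\sum_{i=\max\{1,\,j-k+1\}}^{j}D_i .$$
A *tower* has state space $\mathcal H_1\times\dots\times\mathcal H_h$ and transition map
$$\mathcal T(\xi^1,\dots,\xi^h)=(LF_1\xi^2,\dots,LF_{h-1}\xi^h,0).$$
Clearly $\|\mathcal T\|_2\le L$. Since the $F_j$ commute and $F_jF_{j+k}=0$, we have $\mathcal T^{k+1}=0$.

Call the $\mathcal H_0$-component of $\xi^1$ the *port*. The map $\mathcal T$ vanishes on the port, and its range is orthogonal to the port. We may therefore give the port separate dynamics.

Orthogonal changes of basis preserve the noise law and all the norms involved. So we may choose the orthonormal basis of $\mathcal H_j$ in which level $j$ is sampled. Choose it so that $\mathcal H_{j-1}$ is the subspace given by Lemma 3 with $m'=K^{j-1}m$.

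The *diagonal* ending at time $t$ consists of the states $X_j=\xi^j_{t-j+1}$ for $1\le j\le h$. Let $a$ be the value of the port at time $t$. For $t\ge h$,
$$X_1=a+LF_1X_2+g_1,\qquad X_j=LF_jX_{j+1}+g_j\quad(1<j<h),\qquad X_h=g_h.\tag{B.2}$$
Here $g=(g_1,\dots,g_h)$ is standard Gaussian, with $g_1\in\mathcal H_1\ominus\mathcal H_0$. Different diagonals involve disjoint noise variables and disjoint masks. In the next lemma, $P_j$ denotes the mask applied to $X_j$, and $Q_j=I-P_j$.

**Lemma 4.** *Let $t\ge h$. There is an event $\mathcal G$, determined by the masks of the diagonal, with $\mathbb P(\mathcal G^c)\le4\pi^2/L^2$. On $\mathcal G$ there is a matrix $\Lambda$, also determined by these masks, such that $(P_jX_j)_j$ is a function of the masks and of $g+\Lambda a$. Moreover,*
$$\mathbb E[\Lambda^\top\Lambda\,\mathbf 1_{\mathcal G}]\preceq C\pi I_r .$$

*Proof.* Let $M_j$ be the compression of $Q_j$ to $\mathcal H_{j-1}$, and let $\mathcal G$ be the event that $M_j\succeq q'I$ for all $j$. By Lemma 3 and (B.1),
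$$\mathbb P(\mathcal G^c)\le3\sum_{j\ge1}e^{-2jm}\le4\pi^2/L^2 .$$

Work on $\mathcal G$. For $b\in\mathcal H_{j-1}$, the vector $Q_jM_j^{-1}b$ is annihilated by $P_j$ and projects to $b$ on $\mathcal H_{j-1}$. Its squared norm is $b^\top M_j^{-1}b\le\|b\|^2/q'$. Define
$$\phi_1=Q_1M_1^{-1}a,\qquad\phi_{j+1}=L^{-1}Q_{j+1}M_{j+1}^{-1}F_j\phi_j .$$
Then $P_j\phi_j=0$ for all $j$, and
$$\phi_1=a+D_1\phi_1,\qquad\phi_{j+1}=L^{-1}F_j\phi_j+D_{j+1}\phi_{j+1}.\tag{B.3}$$
Because $q'I\preceq M_1\preceq I$,
$$\alpha:=\|D_1\phi_1\|^2=a^\top(M_1^{-1}-I)a\le\frac{a^\top(I-M_1)a}{q'}=\frac{\|P_1a\|^2}{q'}.$$
Also $\|\phi_{j+1}\|^2\le\rho\|F_j\phi_j\|^2$ and $F_1=D_1$. Hence $\|\phi_j\|^2\le\rho^{j-1}\alpha$ for $j\ge2$.

By (B.3), $LF_j\phi_{j+1}=F_j\phi_j$. So $(\phi_j)$ solves (B.2) with port value $a$ and noise
$$g_1^*=0,\qquad g_j^*=(I-F_j)\phi_j\quad(1<j<h),\qquad g_h^*=\phi_h .$$
Again by (B.3), $g_j^*=0$ for $j\le k$, while for $k<j<h$,
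$$g_j^*=D_{j-k}\phi_j=L^{-k}D_{j-k}\phi_{j-k}.$$
Using (B.1), we obtain
$$\|g^*\|^2\le\frac{L^{-2k}\alpha}{1-\rho}+\rho^{h-1}\alpha\le\frac{C\|P_1a\|^2}{qL^{2k}}.$$

The vector $g^*$ is linear in $a$, so write $g^*=-\Lambda a$. The input $(a,g^*)$ produces the zero observation. By linearity, $(a,g)$ and $(0,g+\Lambda a)$ produce the same observation. Finally, $\mathbb E\|P_1a\|^2=p\|a\|^2$ for every fixed $a$, which gives the bound on $\Lambda$. ∎

### B.2 The core

Take three towers, with ports $s,u,v\in\mathbb R^r$, and a block $w$ of $r$ further coordinates. These use at most $7K^hm\le n$ coordinates. Any remaining coordinates are independent noise and can be ignored.

Put $\lambda=\kappa L/3$. For $0<\tau\le\sqrt\kappa$ and an orthogonal matrix $O$, define the core dynamics by
$$\begin{aligned}
s_{t+1}&=\eta^s_{t+1},\\
u_{t+1}&=s_t+\eta^u_{t+1},\\
v_{t+1}&=-\tau Os_t+\eta^v_{t+1},\\
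w_{t+1}&=\lambda\big((1+\tau^2)u_t+\tau O^\top v_t\big)+\eta^w_{t+1}.
\end{aligned}$$
The full transition matrix $A_O$ is the orthogonal direct sum of the core map and the tower maps restricted to the complements of their ports.

The core map has norm at most $\max\{\sqrt{1+\tau^2},\sqrt5\,\lambda\}\le L$. The only nonzero block of its square is $\lambda I$, from $s$ to $w$, and its cube is zero. Thus
$$\|A_O\|_2\le L,\qquad J(A_O)\le\sum_{i=0}^kL^i+\lambda .$$
The matrix $A_O$ is a linear function of $(1,\tau^2,\tau O)$. Hence all the $A_O$, for all $\tau$, lie in one subspace of dimension at most $r^2+2\le d$. Enlarge it to a subspace $\mathcal K$ of dimension $d$. Then $A_O\in\mathcal A$, and
$$\|A_O-A_{O'}\|_F\ge\lambda\tau\|O-O'\|_F.\tag{B.4}$$

We need two properties of the core. First, neither the law of $v_t$ nor that of $(s_{t-1},u_t,w_{t+1})$ depends on $O$, because $O^\top v_t=-\tau s_{t-1}+O^\top\eta_t^v$. Second, for $t\ge2$,
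$$\begin{aligned}
\operatorname{Cov}(v_t,s_{t-1})&=\operatorname{Cov}(v_t,u_t)=-\tau O,\\
\operatorname{Cov}(v_t,w_{t+1})&=\lambda\big(-(1+\tau^2)\tau O+\tau(1+\tau^2)O\big)=0.
\end{aligned}\tag{B.5}$$

### B.3 The information bound

Continue the process beyond time $T$, and set all states at times $t\le0$ to zero. Let *cell* $t$ consist of $w_{t+1}$ and the three diagonals with port values $s_{t-1},u_t,v_t$. The cells are independent, and cells $0,\dots,T+h$ contain all the data. Call cell $t$ *good* if $t>h$ and $\mathcal G$ holds for each of its three diagonals.

Enlarge the observation by revealing all masks and the following variables.

- In a good cell, reveal $w_{t+1}$ and the three vectors from Lemma 4, grouped as
$$U=g^v+\Lambda_vv_t,\qquad W=(g^s+\Lambda_ss_{t-1},\ g^u+\Lambda_uu_t).$$
- In any other cell, reveal $(s_{t-1},u_t,v_t,w_{t+1})$ and the noise $g$ of each diagonal.

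The data are a function of the enlarged observation, and this function does not depend on $O$. Let $\mathbb P_O$ be the law of the enlarged observation. Let $\mathbb Q$ be its law when each $v_t$ is replaced by an independent copy, with $s,u,w$ unchanged.

By the first property of the core, $\mathbb Q$ does not depend on $O$. Given the masks, each cell contributes to $\mathrm{KL}(\mathbb P_O\|\mathbb Q)$ the mutual information $\mathsf I$ between its $v$-part and the rest. We drop time indices.

**Good cells.** By (B.5), $U$ is independent of $w$. Writing $\Sigma$ for covariances and conditional covariances, we get
$$\mathsf I(U;W,w)=\mathsf I(U;W\mid w)=\tfrac12\log\det\big(I+\Sigma_{W\mid w,U}^{-1}\Sigma_{WU}\Sigma_U^{-1}\Sigma_{UW}\big).$$
The independent noises $g$ ensure that $\Sigma_U\succeq I$ and $\Sigma_{W\mid w,U}\succeq I$. Bounding the log-determinant by the trace gives
$$\mathsf I(U;W,w)\le\tfrac12\|\Sigma_{UW}\|_F^2=\tfrac{\tau^2}2\big(\|\Lambda_vO\Lambda_s^\top\|_F^2+\|\Lambda_vO\Lambda_u^\top\|_F^2\big).$$
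The three towers have independent masks. By Lemma 4, the expectation of this bound on the good event is at most $Cr\tau^2\pi^2$.

**Other cells.** Here
$$\mathsf I(v;s,u)+\mathsf I(v;w\mid s,u)\le\tfrac r2\log(1+\tau^2)+\tfrac r2\log(1+\lambda^2\tau^2)\le r\tau^2L^2 .$$
The expected number of such cells is at most $h+1+12T\pi^2/L^2$.

**Conclusion.** Summing over the cells,
$$\mathrm{KL}(\mathbb P_O\|\mathbb Q)\le Cr\tau^2(T\pi^2+hL^2).$$
Let $O$ range over the set $\mathcal O$ of Lemma 2, and choose
$$\tau^2=c_0\min\Big\{\frac r{T\pi^2},\frac1{hL^2}\Big\}.$$
For small enough $c_0\le\kappa$, the divergence is at most $\frac16\log|\mathcal O|$. Lemma 1 and (B.4) give
$$\mathfrak R_T(\mathcal A)\ge\tfrac12\lambda\tau\sqrt r\ge c\min\Big\{\frac{Lr}{\pi\sqrt T},\sqrt{\frac rh}\Big\}.$$
Since $r\asymp\sqrt d$, this proves Theorem 2. ∎

## Appendix C. Proofs of Theorem 3(a) and Proposition 1

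**Proof of Theorem 3(a).** We treat any window of length $S$, with $S$ in place of $T$. Let $\zeta_{t,i}=(P_t)_{ii}/p-1$. These variables are independent and centered, with variance $\omega=q/p$.

Index the stacked trajectory by pairs $a=(t,i)$. For a fixed matrix $G$ and $\ell\in\{0,1\}$, there is a symmetric $H$ with $\|H\|_F^2\le\|G\|_F^2/S$ such that
$$\begin{aligned}
\langle G,\widehat\Gamma_\ell\rangle&=\sum_{a\ne b}H_{ab}(1+\zeta_a)(1+\zeta_b)x_ax_b+\sum_aH_{aa}(1+\zeta_a)x_a^2\\
&=x^\top Hx+\sum_a\zeta_ax_a\big((2H-\operatorname{diag}H)x\big)_a+\sum_{a\ne b}H_{ab}\zeta_a\zeta_bx_ax_b .
\end{aligned}\tag{C.1}$$
The three terms in the last line are uncorrelated. By (2.2),
$$\operatorname{Var}\langle G,\widehat\Gamma_\ell\rangle\le(2+12\omega+6\omega^2)J^4\|H\|_F^2\le\frac{CJ^4\|G\|_F^2}{p^2S}.\tag{C.2}$$
Moreover $\mathbb E\widehat\Gamma_0=\bar\Sigma:=S^{-1}\sum_t\Sigma_t\succeq I$ and $\mathbb E\widehat\Gamma_1=A\bar\Sigma$.

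Let $V_1,\dots,V_d$ be an orthonormal basis of $\mathcal K$. Consider the $d\times d$ matrix with entries $\langle V_i(\widehat\Gamma_0-\bar\Sigma),V_j\rangle$. Its spectral norm is at most its Frobenius norm, and also at most $\|\widehat\Gamma_0-\bar\Sigma\|_F$. By (C.2), the second moment of its spectral norm is at most $CJ^4\min\{d,n\}^2/(p^2S)$.

So with probability at least $0.99$, we have $\langle V\widehat\Gamma_0,V\rangle\ge\frac12\|V\|_F^2$ on $\mathcal K$. The minimizer is then unique, and the normal equations give
$$\|\widehat A_{\rm LS}-A\|_F^2\le4\sum_{i=1}^d\langle\widehat\Gamma_1-A\widehat\Gamma_0,V_i\rangle^2 .$$
By (C.2), the right side has mean at most $Cd(1+\|A\|_2)^2J^4/(p^2S)$. Markov's inequality finishes the proof. ∎

**Proof of Proposition 1.** Take $a=(1,1)^\top/\sqrt2$, $b=(1,-1)^\top/\sqrt2$ and $L=J-1$. Let $A=Lab^\top$ and $\mathcal K=\operatorname{span}\{ab^\top\}$. Then $A^2=0$ and $J(A)=J$. For $t\ge2$, the variable $b^\top x_t$ has variance $1$, and each $x_{t,i}$ has variance $1+L^2/2$.

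The error in the coefficient of $ab^\top$ is
$$\frac{a^\top\widehat\Gamma_1b-L\,b^\top\widehat\Gamma_0b}{b^\top\widehat\Gamma_0b}.$$
The denominator tends to $1$. Apart from its first term, the numerator is the average of a centered, stationary, finitely dependent sequence. The central limit theorem therefore applies.

In the expansion (C.1) of the numerator, the coefficient of $\zeta_{t,i}/S$ at an interior time is
$$\tfrac L2x_{t,i}^2+x_{t,i}\big(a_i\,b^\top x_{t-1}+b_i\,a^\top x_{t+1}-2Lb_i\,b^\top x_t\big).$$
The first summand has root mean square at least $L^3/4$, and the second at most $CL^2$. For large $L$, the limiting variance is thus at least $c\omega L^6\gtrsim qJ^6$. ∎

## Appendix D. Proof of Theorem 3(b)

**Step 1: the pilot.** By Appendix C and the condition on $T$, with probability at least $0.95$,
$$\|B-A\|_2\le\gamma:=J^{-6}/20.\tag{D.1}$$

The pilot uses times from $T-S$ onwards. The rest of the procedure uses times up to $S+1$. Put $\ell=T-2S-1\ge T/3$. Given the earlier stretch, $x_{T-S}$ is Gaussian with mean $A^\ell x_{S+1}$ and a fixed covariance $\succeq I$. Also
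$$(\ell+1)\|A^\ell\|_2\le\sum_{i=0}^\ell\|A^i\|_2\|A^{\ell-i}\|_2\le J^2 .$$
By Pinsker's inequality and the Markov property, the total variation distance between the joint law of the two stretches and the product of their laws is at most
$$\mathbb E\|A^\ell x_{S+1}\|\le3\sqrt n\,J^3/T\le0.01 .$$

At a cost of $0.06$ in probability, we may therefore treat $B\in\mathcal K_J$ as a fixed matrix satisfying (D.1). Telescoping gives $\sum_i\|A^i-B^i\|_2\le J^2\gamma$. Hence
$$\|\Sigma_t-\widetilde\Sigma_t\|_2\le2J^3\gamma,\qquad I\preceq\widetilde\Sigma_t\preceq J^2I,\qquad\Sigma_t\preceq2\widetilde\Sigma_t.\tag{D.2}$$

**Step 2: the prediction error.** Let $e_t=x_t-\mu_t$. We claim that $\nu_t:=\|\mathbb Ee_te_t^\top\|_2^{1/2}\le\nu$. This is clear when $\nu=J$. Otherwise $\nu_1=1$ and
$$e_{t+1}=BQ_te_t+(A-B)x_t+\eta_{t+1}.$$
The mask $Q_t$ is independent of $e_t$. For $M\succeq0$,
$$\mathbb E[Q_tMQ_t]=q^2M+pq\operatorname{diag}M\preceq q\|M\|_2I .$$
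Since $\|B\|_2\le J-1$, we get $\nu_{t+1}\le\sqrt\theta\,\nu_t+2$. This proves the claim.

The $\sigma_{t,i}$ are i.i.d., and take each of the values $\pm1$ with probability $q$. Given the whole array $\sigma$, the vectors $x_t,e_t,z_t$ are jointly Gaussian and centered. The variable $c_{t,i}:=\mathbb E[e_{t,i}^2\mid\sigma]$ depends only on $\sigma_1,\dots,\sigma_{t-1}$, and has mean at most $\nu^2$.

Flipping the sign of $\sigma_{t,i}$ changes no $z_s$, and no $e_s$ with $s\le t$. This has the following consequence.

($*$) *If each $f_{t,i}$ is a fixed linear function of $(z_s)_s$, the variables $\sigma_{t,i}e_{t,i}f_{t,i}$ are centered and pairwise uncorrelated.*

**Step 3: the instrument.** Put $\Psi_t=\widetilde\Sigma_tR_t\widetilde\Sigma_t$. For $X\sim N(0,\widetilde\Sigma_t)$ and a fixed set $\Omega_t$, this is the covariance of $\mathbb E[X\mid X_{\Omega_t}]$. So $\Psi_t\preceq\widetilde\Sigma_t$, and $\Psi_t$ increases with $\Omega_t$. From $R_t\widetilde\Sigma_tR_t=R_t$, (D.2) and this monotonicity,
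$$\operatorname{Cov}(z_t\mid\sigma)\preceq2\Psi_t,\qquad\|R_t\widetilde\Sigma_t\|_2\le J,\qquad\mathbb E[\sigma_{t,i}^2\Psi_t]\preceq2q\,\mathbb E\Psi_t.\tag{D.3}$$

Let $\beta=1+4qJ^2\le2J^2$. Compare the conditional expectation with the predictor whose coordinates are $X_i\mathbf 1_{\{i\in\Omega_t\}}/(\beta(1-2q))$. The former has the smaller error covariance. Averaging over $\Omega_t$ gives
$$\widetilde\Sigma_t-\mathbb E\Psi_t\preceq\Big(1-\frac1\beta\Big)^2\widetilde\Sigma_t+\frac{2q}{\beta^2(1-2q)}\operatorname{diag}\widetilde\Sigma_t\preceq\Big(1-\frac1\beta\Big)\widetilde\Sigma_t .$$
The last step uses $q\le1/4$ and $\operatorname{diag}\widetilde\Sigma_t\preceq J^2\widetilde\Sigma_t$. Thus
$$\mathbb E\Psi_t\succeq\widetilde\Sigma_t/\beta.\tag{D.4}$$
Define $\bar\Psi=S^{-1}\sum_{t\le S}\mathbb E\Psi_t$ and $\|V\|_\Psi^2=\operatorname{Tr}(V\bar\Psi V^\top)$. Then $\|V\|_F^2\le\beta\|V\|_\Psi^2$.

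**Step 4: the linear system.** Let
$$\widehat\Psi=\frac1S\sum_{t\le S}\widetilde x_tz_t^\top,\qquad E=\frac1S\sum_{t\le S}(\widetilde x_{t+1}-A\widetilde x_t)z_t^\top .$$
Equation (2.1) says that $\langle(\widehat A_{\rm IV}-A)\widehat\Psi,V\rangle=\langle E,V\rangle$ for all $V\in\mathcal K$.

By ($*$), $\mathbb E\widehat\Psi=S^{-1}\sum_t\Sigma_t\mathbb E[R_t]\widetilde\Sigma_t$. So (D.2) and (D.3) give
$$\|\mathbb E\widehat\Psi-\bar\Psi\|_2\le2J^4\gamma\le1/(5\beta).$$

The $(i,j)$ entry of $\widehat\Psi$ is the sum of two averages.

- The average of $\sigma_{t,i}e_{t,i}z_{t,j}$ has variance at most $6\nu^2J^2/S$, by ($*$) and (2.2).
- Given $\sigma$, the average of $x_{t,i}z_{t,j}$ is a quadratic form in $x$ whose matrix has Frobenius norm at most $J/\sqrt S$. Its conditional variance is at most $2J^6/S$. Its conditional mean is an average of independent variables bounded by $J^3$.

Hence $\mathbb E\|\widehat\Psi-\mathbb E\widehat\Psi\|_F^2\le Cn^2J^6/S$. So with probability at least $0.99$, we have $\|\widehat\Psi-\bar\Psi\|_2\le1/(2\beta)$.

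On this event $\langle V\widehat\Psi,V\rangle\ge\frac12\|V\|_\Psi^2$ for all $V$, and (2.1) has a unique solution. Let $V_1,\dots,V_d$ be a basis of $\mathcal K$ that is orthonormal for $\|\cdot\|_\Psi$. Testing the equation with $V=\widehat A_{\rm IV}-A$ yields
$$\|\widehat A_{\rm IV}-A\|_F^2\le4\beta\sum_{j=1}^d\langle E,V_j\rangle^2.\tag{D.5}$$

**Step 5: the noise.** Fix $V$ with $\|V\|_\Psi=1$. Put $\psi_t=\operatorname{Tr}(V\,\mathbb E\Psi_t\,V^\top)$, so that $\sum_t\psi_t=S$. We have
$$S\langle E,V\rangle=\sum_t\eta_{t+1}^\top Vz_t+\sum_{t,i}\sigma_{t+1,i}e_{t+1,i}(Vz_t)_i-\sum_{t,i}\sigma_{t,i}e_{t,i}(A^\top Vz_t)_i .$$

The first sum consists of martingale differences. By (D.3), its second moment is at most $2S$.

For the other two sums, use ($*$) and then apply (2.2) conditionally on $\sigma$. By (D.4), the second sum has second moment at most
$$6\sum_{t,i}\mathbb E[\sigma_{t+1,i}^2c_{t+1,i}]\,(V\widetilde\Sigma_tV^\top)_{ii}\le12q\nu^2\beta\sum_t\psi_t\le24q\nu^2J^2S .$$
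In the third sum, $c_{t,i}$ is independent of $(\sigma_t,\Psi_t)$. By the last inequality in (D.3), the second moment is at most
$$6\sum_{t,i}\mathbb E[c_{t,i}]\;\mathbb E\big[\sigma_{t,i}^2(A^\top V\Psi_tV^\top A)_{ii}\big]\le12q\nu^2\|A\|_2^2\sum_t\psi_t\le12q\nu^2J^2S .$$

Therefore $\mathbb E\langle E,V\rangle^2\le C(1+q\nu^2J^2)/S$. Apply Markov's inequality to (D.5), with failure probability $0.1$. This gives
$$\|\widehat A_{\rm IV}-A\|_F^2\le C(1+qJ^2)(1+q\nu^2J^2)\frac dT .$$
The total failure probability is at most $0.06+0.01+0.1<1/4$. ∎
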